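\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\HS}{\mathcal H_{\mathrm S}}
\newcommand{\bH}{\mathbb H}
\newcommand{\bHS}{\mathbb H_{\mathrm S}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gR}{\gamma_{\mathrm R}}
\newcommand{\sR}{\sigma_{\mathrm R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

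\begin{document}

\title{Optimal rates for robust smoothed canonical correlation analysis of functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give estimators of the first canonical correlation and directions of an elliptical random element of a Hilbert space when a fraction of the sample has been replaced by an adversary. Their error bounds need no moments and do not depend on the radial distribution. For polynomial spectra, the rate for the directions is minimax jointly in the sample size, the contamination level, the roughness and the gap between canonical correlations. We also find the exact distribution--free condition on the smoothing parameter for the consistency of the estimators of Boente and Kudraszow.
\end{abstract}

\section{Introduction}

Canonical correlation analysis summarizes the dependence between two random curves by their most strongly associated pair of linear scores. In infinite dimension the sample problem is degenerate, since perfectly correlated scores can always be found. \citet{LMS} resolved this with a roughness penalty, and \citet{HMW} studied the existence of the population directions. Rates of convergence, some of them minimax, were later derived for functional, kernel and distributional data by \citet{Lian}, \citet{FL}, \citet{ZC} and \citet{ZLY}. These results concern sample covariance operators computed from uncontaminated data.

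Resistant procedures can be obtained by maximizing a robust measure of association between projections, as \citet{ACF} do for vectors. For curves, \citet{ABK} regularized this criterion by sieves, and \citet{BK} by a roughness penalty. The main theorem of the latter paper states that the estimators are consistent, provided that the sample scales and co--associations converge uniformly over sets that grow as the smoothing parameter $\tau_n$ decreases.\footnote{Our references to its assumptions and results are to the arXiv version of November 2020.} This hypothesis is verified there only for the ordinary covariance, under a condition close to finite fourth moments and with $\tau_n(n/\log\log n)^{1/2}\to\infty$. The theorem gives no rate and does not cover contaminated samples. We are not aware of any rate for a robust estimator of functional canonical directions.

The closest quantitative results concern scatter matrices. \citet{CGR} obtained optimal, dimension--dependent bounds for contaminated elliptical vectors. \citet{MZ} obtained dimension--free bounds, linear in the contamination level, for Gaussian vectors. \citet{Nov} gave a polynomial--time estimator for elliptical vectors whose sample size grows with the dimension, and \citet{QLF} studied sparse canonical analysis of uncontaminated elliptical vectors. The last two papers rely on spatial signs, whose bias is small when the effective rank is large. For a fixed distribution of curves, the effective rank does not grow.

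This paper improves the theorem of \citet{BK} in two ways. First, for their own estimators, we replace the uniform convergence hypothesis by an explicit condition on $\tau_n$, valid for weakly continuous functionals, without moments and with $o(n)$ outliers. For the second derivative penalty the condition is $\liminf n^5\tau_n>0$, and it cannot be relaxed. Second, and this is our main result, we introduce a min--max version of their procedure and prove a finite--sample bound whose constant is the same for all elliptical distributions. Suppose that a fraction $\eps$ of the data is corrupted, the gap below the first canonical correlation is $\Delta$, the directions have roughness at most $R$, and the eigenvalues of the penalty relative to the scatter grow like $j^{2\alpha}$. Then the squared error of the directions is of order
\[
R^{1/(2\alpha+1)}\,(n\Delta^2)^{-2\alpha/(2\alpha+1)}+\eps^2/\Delta^2,
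\]
and no estimator does better, even for Gaussian curves. The procedure uses $R$, but not $\alpha$, $\Delta$ or $\eps$. It estimates the canonical correlation itself with error $O_P(n^{-1/2}+\eps)$.

Section \ref{sec:pre} fixes the notation and recalls the existing estimators. The new ones are defined in Section \ref{sec:new}. Section \ref{sec:res} contains the results and Section \ref{sec:con} some closing remarks. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

Let $\cH$ be a separable Hilbert space and $D:\HS\to\cH$ a linear map on a subspace $\HS$ of smooth elements. Write $\lceil u,u'\rceil=\ip{Du}{Du'}$, $\Psi(u)=\lceil u,u\rceil$ and $\cN=\ker D$. Put $\bH=\cH\times\cH$ and $\bHS=\HS\times\HS$. The inner product, $\lceil\cdot,\cdot\rceil$ and $\Psi$ are extended to pairs by adding the two components. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

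Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, $n\ge2$, be independent copies of a random element $Z=(X,Y)$ of $\bH$. We observe an \emph{$\eps$--contaminated sample} $Z_1^*,\dots,Z_n^*$, meaning that $Z_i^*\ne Z_i$ for at most $\eps n$ indices. These indices and the new values may depend on the whole clean sample and on further randomization.

\subsection{The population problem}

Dependence is described by a bounded, self--adjoint, positive semidefinite scatter operator $\Gamma$ on $\bH$, with blocks $\Gamma_{ij}$. For $w=(u,v)$ and $w'=(u',v')$, set
\[
A(w,w')=\ip{u}{\Gamma_{12}v'}+\ip{u'}{\Gamma_{12}v},\qquad
B(w,w')=\ip{u}{\Gamma_{11}u'}+\ip{v}{\Gamma_{22}v'},
\]
and $\Gamma(w,w')=\ip{w}{\Gamma w'}=A(w,w')+B(w,w')$. We abbreviate $A(w,w)$ to $A(w)$, and likewise for the other forms and their estimates. Note that $|A(w)|\le B(w)$. For $\tau>0$, let
\[
\|u\|_{i,\tau}^2=\ip{u}{\Gamma_{ii}u}+\tau\Psi(u),\qquad \|w\|_\tau^2=B(w)+\tau\Psi(w).
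\]
The squared associations between and within curves are
\[
\cL(u,v)=\frac{\ip{u}{\Gamma_{12}v}^2}{\ip{u}{\Gamma_{11}u}\ip{v}{\Gamma_{22}v}},\qquad
\cL^X(u,u')=\frac{\ip{u}{\Gamma_{11}u'}^2}{\ip{u}{\Gamma_{11}u}\ip{u'}{\Gamma_{11}u'}},
\]
and $\cL^Y$, defined in the same way from $\Gamma_{22}$. They are set to zero when a denominator vanishes. The first canonical directions $(\phi_1,\psi_1)$ maximize $\cL$, and the maximum is $\rho_0^2$. We measure error by
\[
\ell(u,v)=\{1-\cL^X(u,\phi_1)\}+\{1-\cL^Y(v,\psi_1)\}.
\]
Convergence of $\ell$ to zero is the notion of consistency used by \citet{LMS} and, for Fisher--consistent measures, by \citet{BK}.

\subsection{Estimators based on maximum association}

Let $\sR$ be a scale functional and $\gR$ a symmetric co--association functional. That is, $\sR(aU+b)=|a|\sR(U)$ and $\gR(aU+b,a'V+b')=aa'\gR(U,V)$, and we require $|\gR(U,V)|\le\sR(U)\sR(V)$. Let $s_{n,X}(u)$, $s_{n,Y}(v)$ and $g_n(u,v)$ be their values at the empirical distribution of the scores $(\ip{u}{X_i^*},\ip{v}{Y_i^*})$. \citet{BK} maximize
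\begin{equation}\label{eq:BK}
\wh\cL_\tau(u,v)=\frac{g_n^2(u,v)}{\{s_{n,X}^2(u)+\tau\Psi(u)\}\{s_{n,Y}^2(v)+\tau\Psi(v)\}}
\end{equation}
over nonzero $u,v\in\HS$. We write $\wh\lambda_\tau$ for the supremum and $(\wh\phi_\tau,\wh\psi_\tau)$ for any pair within $1/n$ of it.

\begin{remark}\label{rem:kendall}
If contamination changes a criterion by $O(\eps)$, its maximizer can move by $\sqrt\eps$. Here is a population example. Let $X_1,X_2,Y$ be jointly normal and standardized, their only nonzero correlation being $\mathrm{Corr}(X_1,Y)=1/2$. Put $\theta=\sqrt\eps$ and add contaminating mass $\eps$ at $K(-\sin\theta,\cos\theta,1)$. As $K\to\infty$, Kendall's coefficient between $X_1\cos a+X_2\sin a$ and $Y$ tends to
\[
(1-\eps)^2\tfrac2\pi\arcsin(\tfrac12\cos a)+2\eps(1-\eps)\sign(a-\theta),
\]
uniformly on $\{|a|\le\theta/2\}\cup\{2\theta\}$. The first term falls by less than $\eps$ between $a=0$ and $a=2\theta$. Hence, for small $\eps$ and large $K$, the maximizer has $|a|>\theta/2$ and its loss is at least $\sin^2(\sqrt\eps/2)$. The optimal order will turn out to be $\eps^2$.
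\end{remark}

\section{A min--max approach to robust smoothed canonical correlation analysis}\label{sec:new}

The construction has three steps. The first removes the location and the radial variable, the second estimates scales and co--associations, and the third compares candidate directions in pairs.

Fix reference functions $e_1,e_2,e_3\in\cH$. Let $m=\lfloor n/2\rfloor$, $V_i=Z^*_{2i}-Z^*_{2i-1}$ and $\xi_i=(\ip{(e_j,0)}{V_i})_{j\le3}\in\R^3$, for $i\le m$. Among positive definite $3\times3$ matrices $M$ of trace one, let $\wh\Sigma$ minimize
\[
Q(M)=\sup_{a^\top Mb=0}\Big|\frac1m\sum_{i=1}^m\sign(a^\top\xi_i)\sign(b^\top\xi_i)\Big| .
\]
A minimizer exists because $Q$ takes finitely many values. Put
\[
W_i=V_i\big/(\xi_i^\top\wh\Sigma^{-1}\xi_i)^{1/2},\qquad\text{with } W_i=0 \text{ if }\xi_i=0 .
\]
The matrix $\wh\Sigma$ is a projection estimator in the spirit of \citet{MSY}. Dividing by a Mahalanobis length goes back to \citet{Tyler}; here the length of three scores is used to normalize the whole pair of curves.

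The $W_i$ are no longer elliptical, so an arbitrary scale of their projections need not recover $\Gamma$. Lemma \ref{lem:id} shows that one particular $M$--scale does so exactly. Let
\[
f(x)=\frac{1-x^2}{(1+x^2)^2},\qquad F_n(w)=\frac1m\sum_{i=1}^m f(\ip{w}{W_i}),\qquad
\wh\sigma(w)=\sup\{s>0:F_n(w/s)<1/2\},
\]
where $\sup\emptyset=0$. Following \citet{GK}, for $a,b\in\bH$ define
\[
\wh\gamma(a,b)=\wh\sigma(a)\,\wh\sigma(b)\Big[\tfrac14\wh\sigma^2(\bar a+\bar b)-\tfrac14\wh\sigma^2(\bar a-\bar b)\Big]_{-1}^{1},
\qquad \bar a=\frac a{\wh\sigma(a)},\quad \bar b=\frac b{\wh\sigma(b)} .
\]
The brackets denote truncation to $[-1,1]$, and $\wh\gamma(a,b)=0$ if $\wh\sigma(a)\wh\sigma(b)=0$. We estimate $A$ and $B$ by
\begin{align*}
\wh A(w,w')&=\wh\gamma((u,0),(0,v'))+\wh\gamma((u',0),(0,v)),\\
\wh B(w,w')&=\wh\gamma((u,0),(u',0))+\wh\gamma((0,v),(0,v')).
\end{align*}
These maps are symmetric and homogeneous in each argument, though not additive. Since $\wh\gamma(a,a)=\wh\sigma^2(a)$, they satisfy $|\wh A(w)|\le\wh B(w)$.

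Given $\nu\ge0$ and $0<R\le\infty$, let $\wh B_\nu=\wh B+\nu\lceil\cdot,\cdot\rceil$ and
\[
\cW=\{w\in\bHS:\wh B_\nu(w)=1,\ \Psi(w)\le2R\}.
\]
The advantage of $w'$ over $w$ is estimated by
\begin{equation}\label{eq:T}
\wh T(w',w)=\wh A(w'+w,w'-w)-\wh A(w)\,\wh B_\nu(w'+w,w'-w).
\end{equation}
The point of \eqref{eq:T} is that its error is proportional to the distance between $w$ and $w'$, which excludes the behaviour seen in Remark \ref{rem:kendall}. Let
\[
\Lambda(w)=\sup\{\wh T(w',w):w'\in\cW,\ \wh B(w',w)\ge0\}.
\]
Our estimators are any $\wh w=(\wh\phi,\wh\psi)\in\cW$ with $\Lambda(\wh w)\le\inf_{\cW}\Lambda+1/n$, and $\wh\rho=\wh A(\wh w)$. If $\cW$ is empty, take $\wh w=0$. We consider the \emph{penalized} estimator, with $(\nu,R)=(\tau,\infty)$, and the \emph{constrained} estimator, with $\nu=0$ and $R<\infty$. The idea of a min--max over robustly estimated differences is taken from robust regression; see \citet{AC}, \citet{LM} and \citet{LL}.

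\section{Consistency and rates of convergence}\label{sec:res}

The first two assumptions are in force throughout. They correspond to C2 and C3 of \citet{BK}.

\begin{enumerate}[label=\textbf{A\arabic*},series=ass]
\item\label{A1} There are $0\le\rho_1<\rho_0$ and $\phi_1,\psi_1\in\HS$ with $\ip{\phi_1}{\Gamma_{11}\phi_1}=\ip{\psi_1}{\Gamma_{22}\psi_1}=1$ and $\ip{\phi_1}{\Gamma_{12}\psi_1}=\rho_0$. Moreover, $\cL\le\rho_0^2$ everywhere, and $\cL(u,v)\le\rho_1^2$ whenever $\ip{u}{\Gamma_{11}\phi_1}=\ip{v}{\Gamma_{22}\psi_1}=0$.
\item\label{A2} (a) The quadratic forms of $\Gamma_{11}$ and $\Gamma_{22}$ are positive definite on $\cN$. (b) $\cN$ is finite dimensional and $\Psi(u)\ge d_0\|u\|^2$ on $\HS\cap\cN^\perp$, for some $d_0>0$.
\end{enumerate}
We write $\Delta=\rho_0-\rho_1$ and $R_0=\{\Psi(\phi_1)+\Psi(\psi_1)\}/2$.

For the estimators based on \eqref{eq:BK} we need three more assumptions. The first is part of their C1, the second is qualitative robustness, and the third defines the order of the penalty.

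\begin{enumerate}[resume*=ass]
\item\label{A3} For all $u,v\in\cH$, $\sR^2(\ip uX)=\ip{u}{\Gamma_{11}u}$, $\sR^2(\ip vY)=\ip{v}{\Gamma_{22}v}$ and $\gR(\ip uX,\ip vY)=\ip{u}{\Gamma_{12}v}$.
\item\label{A4} For some $(\mu_1,\mu_2)\in\bH$, the laws of $(\ip{u}{X-\mu_1},\ip{v}{Y-\mu_2})$ with $\ip{u}{\Gamma_{11}u}\le1$ and $\ip{v}{\Gamma_{22}v}\le1$ form a tight family. The functional $\gR$ is weakly continuous at each law in its closure, and $\sR$ at the marginals of these laws.
\item\label{A5} There are $p\ge0$, $K<\infty$ and, for all large $k$, subspaces $\mathcal F_k\subset\cH$ of dimension at most $k$ such that $\mathrm{dist}^2(u,\mathcal F_k)\le Kk^{-2p}\Psi(u)$ for all $u\in\HS$.
\end{enumerate}

\begin{theorem}\label{th:cons}
Assume \ref{A1}--\ref{A5}. Let the sample be $\eps_n$--contaminated, with $\eps_n\to0$, and suppose that
\begin{equation}\label{eq:tau}
\tau=\tau_n\to0,\qquad \liminf_{n\to\infty}n^{2p+1}\tau_n>0 .
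\end{equation}
Then, almost surely, $\wh\lambda_\tau\to\rho_0^2$, $\cL(\wh\phi_\tau,\wh\psi_\tau)\to\rho_0^2$ and $\ell(\wh\phi_\tau,\wh\psi_\tau)\to0$.
\end{theorem}

No weaker lower bound on $\tau_n$ works for all distributions.

\begin{proposition}\label{pr:sharp}
Let the penalty satisfy \ref{A2}(b). Suppose that $\cH$ has an orthonormal basis $(b_j)_{j\ge1}\subset\HS$ such that, for some $K'$ and all $k$, $\Psi(u)\le K'k^{2p}\|u\|^2$ on the span of $b_1,\dots,b_k$. Suppose also that $\gR(U,U)=\sR^2(U)$ for all $U$, and that at normal laws $\gR$ and $\sR$ are weakly continuous and equal the covariance and the standard deviation. If $\liminf n^{2p+1}\tau_n=0$, there is a Gaussian law satisfying \ref{A1}--\ref{A4} with $\rho_0=1/2$ for which, without contamination, $\wh\lambda_{\tau_n}\to1$ in probability along a subsequence.
\end{proposition}

We now turn to the estimators of Section \ref{sec:new}, for which \ref{A3}--\ref{A5} are not needed. The model is the following.

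\begin{enumerate}[resume*=ass]
\item\label{A6} $Z=\mu+SG$, where $G$ is a centred Gaussian element with covariance $\Gamma$ and $S>0$ is a random variable independent of $G$. The matrix $\Sigma=(\ip{e_j}{\Gamma_{11}e_k})_{j,k\le3}$ is nonsingular. The free scalar factor in $\Gamma$ is fixed by $\tr\Sigma=1$.
\end{enumerate}
Nothing is assumed about the law of $S$ or the condition number of $\Sigma$. As in penalized functional regression \citep{YC}, the difficulty of the problem is governed by the eigenvalues of the penalty relative to the scatter, and by the associated effective dimension:
\[
\omega_{i,j}=\inf_{E\subset\HS,\ \dim E=j}\ \sup_{0\ne u\in E}\frac{\Psi(u)}{\ip{u}{\Gamma_{ii}u}}\in[0,\infty],
\qquad N(\tau)=\sum_{i=1}^2\sum_{j\ge1}\frac1{1+\tau\omega_{i,j}} .
\]
By Lemma \ref{lem:N}, $N(\tau)$ is finite. The next theorem is our main result.

\begin{theorem}\label{th:up}
Assume \ref{A1}, \ref{A2} and \ref{A6}, and let the sample be $\eps$--contaminated. For $t\ge1$, put
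\[
\delta(\tau)=\sqrt{\frac{N(\tau)+t}{n}}+\eps .
\]
There is an absolute constant $C$ such that the following statements hold.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item For each $\tau>0$, with probability at least $1-2e^{-t}$, the penalized estimator satisfies
\[
\ell(\wh\phi,\wh\psi)\le C\Big\{\frac{\tau R_0}{\Delta}+\frac{\delta^2(\tau)}{\Delta^2}\Big\},\qquad
|\wh\rho-\rho_0|\le C\{\tau R_0+\delta(\tau)\}.
\]
\item If $R\ge R_0$, then with probability at least $1-4e^{-t}$ the constrained estimator satisfies
\[
\ell(\wh\phi,\wh\psi)\le C\inf_{\tau>0}\Big\{\tau R+\frac{\delta^2(\tau)}{\Delta^2}\Big\},\qquad
|\wh\rho-\rho_0|\le C\,\delta(1/R).
\]
\end{enumerate}
In both cases, $\rho_0-\cL^{1/2}(\wh\phi,\wh\psi)$ obeys the same bound as $|\wh\rho-\rho_0|$.
\end{theorem}

The events in Theorem \ref{th:up} depend only on the clean sample. On them, the bounds hold for every contamination and every admissible choice of $\wh\Sigma$ and $\wh w$. If that choice is not measurable, expectations are read as outer expectations.

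To state a lower bound, fix the penalty, $\Gamma_{11}$, $\Gamma_{22}$, $\rho_0$, $\rho_1$ and $R$. Let $\mathcal P$ be the class of laws that satisfy \ref{A1}, \ref{A2} and \ref{A6} with these values and have $R_0\le R$. Let $\mathcal M_n=\inf\sup\E\,\ell(\widetilde\phi,\widetilde\psi)$, where the infimum is over all estimators and the supremum is over $\mathcal P$ and all $\eps$--contaminations. Put $\omega_j=\max(\omega_{1,j},\omega_{2,j})$.

\begin{theorem}\label{th:low}
Let $\rho_0<1$ and $R>4\omega_2$. For every integer $d\ge1$ and every $\tau>0$ with $\tau\omega_{d+1}<1$,
\[
\mathcal M_n\ge c\,(1-\rho_0)^2\min\Big\{1,\ \min\Big(\tau R,\frac d{n\Delta^2}\Big)+\frac{\eps^2}{\Delta^2}\Big\}.
\]
This remains true when $\mathcal P$ is restricted to centred Gaussian laws.
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $c_1j^{2\alpha}\le1+\omega_{i,j}\le c_2j^{2\alpha}$ for all $i,j$, where $c_1>0$ and $\alpha>1/2$. Let $\rho_0\le\bar\rho<1$ and $R\ge1+4\omega_2$. Then
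\[
\mathcal M_n\asymp\min\Big\{1,\ R^{1/(2\alpha+1)}(n\Delta^2)^{-2\alpha/(2\alpha+1)}+\frac{\eps^2}{\Delta^2}\Big\},
\]
with constants depending only on $c_1,c_2,\alpha$ and $\bar\rho$. The constrained estimator attains this rate.
\end{corollary}

\subsection{Some comments on the assumptions and results}

An elliptical element with scatter operator of infinite rank is a scale mixture of Gaussian elements \citep{BST}. Thus \ref{A6} covers every such law with no atom at its centre and with $\Sigma$ nonsingular. If $\Gamma_{11}$ is injective, any three linearly independent reference functions will do. Taking $t=2\log n$ in Theorem \ref{th:up} gives almost sure rates for the analogues of all three conclusions of Theorem 1 of \citet{BK}.

Assumptions \ref{A3} and \ref{A4} hold at these mixtures, after rescaling $\Gamma$, for the median absolute deviation and the bounded Gnanadesikan--Kettenring co--association built from it. For \ref{A3}, see Remark 2 of \citet{BK}. For \ref{A4}, the closure consists of laws $S\cdot N_2(0,M)$ with $M$ in a compact set. Each projection of such a law is a point mass or has a continuous, strictly increasing distribution function, so the median absolute deviation is weakly continuous there. Continuity of $\gR$ follows from its formula if both marginals are nondegenerate, and from $|\gR(U,V)|\le\sR(U)\sR(V)$ otherwise. The ordinary covariance is not weakly continuous and is not covered by Theorem \ref{th:cons}.

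Assumption \ref{A2} implies \ref{A5} with $p=0$. If $D$ is the $p$th derivative on the Sobolev space of order $p\ge1$ in $L^2[0,1]$, then \ref{A5} holds with piecewise polynomials, and the cosine basis satisfies the condition of Proposition \ref{pr:sharp}. For the second derivative, therefore, $\tau_n$ may be as small as $n^{-5}$, and in general no smaller.

For these penalties Theorem \ref{th:up} gives a rate with no condition on the spectrum. Any subspace of $\HS$ of dimension $2k+1$ contains some $u\ne0$ orthogonal to $\mathcal F_k$ and to the first $k$ eigenfunctions of $\Gamma_{ii}$. For this $u$,
\[
\ip{u}{\Gamma_{ii}u}\le k^{-1}\tr(\Gamma_{ii})\|u\|^2\le K\tr(\Gamma_{ii})\,k^{-2p-1}\Psi(u).
\]
Hence $N(\tau)=O(\tau^{-1/(2p+1)})$ as $\tau\to0$. For $p=2$, the constrained estimator thus has loss $O_P(n^{-5/6}+\eps^2)$ at every law covered by Theorem \ref{th:up}(b).

\section{Conclusion}\label{sec:con}

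For elliptical curves, heavy tails do not affect the order of the error in smoothed canonical analysis, and a fraction $\eps$ of outliers adds a term of order $\eps^2/\Delta^2$. The results are statistical. The min--max problem is not convex, and we do not provide an efficient algorithm for it. The upper and lower bounds have been matched for polynomial spectra of the same order in both curves, with $\rho_0$ bounded away from one. The sharp dependence on $1-\rho_0$ and a data--driven choice of $R$ are not treated.

\appendix
\section{Appendix}

We use three standard facts \citep[see][]{BLM}. Let $P_m$ be the empirical measure of an i.i.d.\ sample $U_1,\dots,U_m$ from $P$, and let $\Xi=\sup_h|(P_m-P)h|$ over a class of functions $h$.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} (Bounded differences.) If all $|h|\le1$, then $\Xi\le\E\Xi+(2t/m)^{1/2}$ with probability at least $1-e^{-t}$.
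\item\label{E2} For indicators of a class of sets of VC dimension at most $d\ge1$, $\E\Xi\le C(d/m)^{1/2}$.
\item\label{E3} (Symmetrization and contraction.) For the class $\{h(\ip w\cdot):w\in\mathcal K\}$, with $h$ a fixed bounded $L$--Lipschitz function, $\E\Xi\le4L\,\E\sup_{w\in\mathcal K}|\ip{w}{m^{-1}\sum_i\varsigma_iU_i}|$, where the $\varsigma_i$ are independent random signs.
\end{enumerate}

We begin with the geometry of the population problem. Put $w_1=(\phi_1,\psi_1)$, so that $B(w_1)=2$, $A(w_1)=2\rho_0$ and $\Psi(w_1)=2R_0$.

\begin{lemma}\label{lem:gap}
Assume \ref{A1}. For $w=(u,v)\in\bH$, let $w^\perp=w-\frac12B(w,w_1)w_1$. Then
\[
\rho_0B(w)-A(w)\ge\Delta B(w^\perp),\qquad \ell(u,v)\le\min_{a\in\R}B(w_1-aw).
\]
Consequently, $\ell(u,v)\le2\{\rho_0-\cL^{1/2}(u,v)\}/\Delta$.
\end{lemma}

\begin{proof}
The form $\rho_0B-A$ is nonnegative and vanishes at $w_1$. Hence $\Gamma_{12}\psi_1=\rho_0\Gamma_{11}\phi_1$ and $\Gamma_{21}\phi_1=\rho_0\Gamma_{22}\psi_1$. Write $u=a\phi_1+u'$ and $v=b\psi_1+v'$, with $\ip{u'}{\Gamma_{11}\phi_1}=\ip{v'}{\Gamma_{22}\psi_1}=0$, and let $w'=(u',v')$. Then
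\[
\rho_0B(w)-A(w)=\rho_0(a-b)^2+\rho_0B(w')-A(w')\ge\Delta\{(a-b)^2/2+B(w')\}=\Delta B(w^\perp).
\]
The second inequality holds because $1-\cL^X(u,\phi_1)=\min_a\ip{\phi_1-au}{\Gamma_{11}(\phi_1-au)}$, and similarly for $v$.

The last claim is trivial if $\cL(u,v)=0$. Otherwise rescale $u$ and $v$ so that $B(w)=2$ and $A(w)=2\cL^{1/2}(u,v)$. Then $\min_aB(w_1-aw)=B(w^\perp)$, and the two inequalities give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Let $P[w]$ be the law of $\ip wZ$. Let $P_n[w]$ and $P_n^*[w]$ be its empirical versions from the clean and the observed samples, and let $d_L$ be the L\'evy distance. We first show that
\begin{equation}\label{eq:levy}
\sup_{\tau_n\Psi(w)\le1}d_L(P_n^*[w],P[w])\to0\quad\text{almost surely.}
\end{equation}
Since $d_L(P_n^*[w],P_n[w])\le\eps_n$, it suffices to consider the clean sample.

Fix $0<\eta<1/2$ and choose $L$ with $\mathbb P(\|Z\|>L)\le\eta^2$. Let $\widetilde Z=Z1\{\|Z\|\le L\}$, and let $l_1\ge l_2\ge\cdots$ be the eigenvalues of $\E(\widetilde Z\otimes\widetilde Z)$. They are summable, so $kl_k\to0$. Take $k=\lceil\eta^2n\rceil$. Let $E_n$ be spanned by $\mathcal F_k\times\mathcal F_k$ and the first $k$ eigenvectors, so that $\dim E_n\le3k$. Split $w=w'+w''$ with $w'\in E_n$ and $w''\perp E_n$. By \ref{A5} and \eqref{eq:tau}, there is $K_\eta$ such that, for large $n$ and $\tau_n\Psi(w)\le1$,
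\[
\|w''\|^2\le Kk^{-2p}/\tau_n\le K_\eta n .
\]
Let $h(x)=\min(1,|x|)$. Taking suprema over these $w$, the Cauchy--Schwarz inequality and \ref{E3} give
\[
\sup Ph(\ip{w''}{\widetilde Z})\le(K_\eta nl_{k+1})^{1/2}\to0,\qquad
\E\sup|(P_n-P)h(\ip{w''}{\widetilde Z})|\le4\Big(K_\eta\sum_{j>k}l_j\Big)^{1/2}\to0 .
\]
By \ref{E1} and the Borel--Cantelli lemma, the second supremum also tends to zero almost surely. Moreover, $h(\ip{w''}Z)\le h(\ip{w''}{\widetilde Z})+1\{\|Z\|>L\}$. So, almost surely for large $n$, the means of $h(\ip{w''}Z)$ under $P$ and $P_n$ are at most $4\eta^2$, uniformly in $w$. By Markov's inequality, the event $|\ip{w''}Z|>2\eta$ has probability at most $2\eta$ under both measures. Therefore
\[
d_L(P[w],P[w'])\le2\eta,\qquad d_L(P_n[w],P_n[w'])\le2\eta .
\]
Half--spaces with normal vector in $E_n$ have VC dimension at most $3k+1$. By \ref{E1} and \ref{E2}, $\limsup_n\sup_{w'\in E_n}d_L(P_n[w'],P[w'])\le C\eta$ almost surely. Letting $\eta\to0$ along a sequence proves \eqref{eq:levy}.

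Fix an outcome for which \eqref{eq:levy} holds, and take any $u_n,v_n$ with $\|u_n\|_{1,\tau_n}=\|v_n\|_{2,\tau_n}=1$. By \ref{A4}, each subsequence has a further one along which the law of $(\ip{u_n}{X-\mu_1},\ip{v_n}{Y-\mu_2})$ converges weakly. Apply \eqref{eq:levy} to $(au_n,bv_n)$, with $a^2+b^2=1$. Since $d_L$ is translation invariant, the Cram\'er--Wold theorem shows that the empirical laws of the observed scores, centred in the same way, have the same limit. By \ref{A3} and the continuity in \ref{A4}, the differences
\[
s^2_{n,X}(u)-\ip{u}{\Gamma_{11}u},\qquad s^2_{n,Y}(v)-\ip{v}{\Gamma_{22}v},\qquad g_n(u,v)-\ip{u}{\Gamma_{12}v}
\]
thus tend to zero uniformly over $\|u\|_{1,\tau_n}=\|v\|_{2,\tau_n}=1$.

This is the convergence assumed in C4(a) of \citet{BK}, and we conclude as they do. Let $\cL_\tau(u,v)=\ip{u}{\Gamma_{12}v}^2/(\|u\|_{1,\tau}^2\|v\|_{2,\tau}^2)$. By homogeneity, $\sup|\wh\cL_{\tau_n}-\cL_{\tau_n}|\to0$. Since $\cL_\tau\le\cL\le\rho_0^2$ and $\cL_{\tau_n}(\phi_1,\psi_1)\to\rho_0^2$, the first two assertions follow. Lemma \ref{lem:gap} gives the third.
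\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
Choose $n_1<n_2<\cdots$ with $n_k^{2p+1}\tau_{n_k}\le4^{-k}$, and let $l_j=\sum_{k:\,2n_k\ge j}2^{-k}/n_k$. These numbers are positive and have sum $2$. Put $X=\sum_jl_j^{1/2}x_jb_j$ and $Y=\sum_jl_j^{1/2}y_jb_j$. Here the coefficients are jointly normal and standardized, and their only nonzero correlation is $\mathrm{Corr}(x_1,y_1)=1/2$. Then \ref{A1}--\ref{A4} hold with $\rho_0=1/2$ and $\rho_1=0$.

Let $n=n_k$ and let $z_i$ be the standard normal quantile of order $i/(n+1)$, so that $\sum_{i\le n}z_i^2\le2n$. With probability tending to one, the $n\times2n$ standard Gaussian matrix $(x_{ij})$ of sample coefficients has smallest singular value at least $0.4\sqrt n$ \citep{DS}. There is then $a\in\R^{2n}$ with $|a|\le C$ and $\sum_jx_{ij}a_j=z_i$ for all $i$. The function $u=\sum_{j\le2n}a_jl_j^{-1/2}b_j$ satisfies $\ip u{X_i}=z_i$ and
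\[
\tau_n\Psi(u)\le CK'\tau_n(2n)^{2p}\,n2^k\to0 .
\]
Construct $v$ from the $Y_i$ in the same way. Then $g_n(u,v)=s_{n,X}^2(u)=s_{n,Y}^2(v)$. This value tends to one, because the empirical law of the $z_i$ tends to $N(0,1)$. Hence $\wh\cL_{\tau_n}(u,v)\to1$, while $\wh\lambda_{\tau_n}\le1$ always.
\end{proof}

The proof of Theorem \ref{th:up} rests on two lemmas and two propositions.

\begin{lemma}\label{lem:N}
Assume \ref{A2} and \ref{A6}, and let $\tau>0$. Then $N(\tau)<\infty$. If a random element $U$ of $\bH$ satisfies $\E\ip wU^2\le\Gamma(w)$ for all $w$, then $\E\sup_{\|w\|_\tau\le1}\ip wU^2\le N(\tau)$.
\end{lemma}

\begin{proof}
Split $u\in\HS$ as $u_0+u_1$, with $u_0\in\cN$ and $u_1\perp\cN$. By \ref{A2}, $\|u_1\|^2\le\Psi(u)/d_0$. Also, $\|u_0\|$ is at most a constant times $\|\Gamma_{ii}^{1/2}u_0\|\le\|\Gamma_{ii}^{1/2}u\|+\|\Gamma_{ii}\|^{1/2}\|u_1\|$. So the inclusion of $(\HS,\|\cdot\|_{i,\tau})$ in $\cH$ extends to a bounded operator $J_i$ on the completion. The completion is separable, because $u\mapsto(\Gamma_{ii}^{1/2}u,\sqrt\tau Du)$ is an isometry into $\bH$.

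As $\Gamma_{ii}$ is a Gaussian covariance, $J_i^*\Gamma_{ii}J_i$ has finite trace. By the Courant--Fischer formula, its eigenvalues are $(1+\tau\omega_{i,j})^{-1}$. Finally, for $U=(U_1,U_2)$, the supremum equals $\sum_i\|J_i^*U_i\|^2$. Expanding in orthonormal bases bounds its mean by $\sum_i\tr(J_i^*\Gamma_{ii}J_i)=N(\tau)$.
\end{proof}

The next lemma explains the choice of $f$. It also shows why three reference functions are used: three is the smallest dimension in which the reciprocal of a Gaussian length is square integrable.

\begin{lemma}\label{lem:id}
Assume \ref{A6}. Let $\zeta=\Sigma^{-1/2}(\ip{(e_j,0)}G)_{j\le3}$, $W^0=G/|\zeta|$ and $F(w)=\E f(\ip w{W^0})$. Write $\sigma=\sigma(w)=\Gamma(w)^{1/2}$. Then $\E\ip w{W^0}^2\le\sigma^2$. Moreover, for $s>0$, the number $2F(w/s)-1$ has the sign of $s-\sigma$, and
\[
|2F(w/s)-1|\ge\frac{|s-\sigma|}{s+\sigma}.
\]
\end{lemma}

\begin{proof}
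We may take $s=1$. The vector $\zeta$ is standard normal in $\R^3$. Regression on $\zeta$ gives $\ip wG=\beta^\top\zeta+qg$, where $g$ is standard normal and independent of $\zeta$, $q\ge0$, and $b^2+q^2=\sigma^2$ for $b=|\beta|$. The direction $\zeta/|\zeta|$ is independent of $(|\zeta|,g)$, and each of its coordinates is uniform on $[-1,1]$. Hence $\ip w{W^0}$ is distributed as $bU+qT$, where $U$ and $T$ are independent, $U$ is uniform on $[-1,1]$, and $\sqrt3\,T$ is Student with three degrees of freedom. The second moment is $b^2/3+q^2\le\sigma^2$.

The characteristic function of $T$ is $(1+|y|)e^{-|y|}$, and $f(x)=\int_0^\infty ye^{-y}\cos(xy)\,dy$. Put $H=(1+q)^2+b^2=1+2q+\sigma^2$. By Fubini's theorem,
\[
F(w)=\int_0^\infty\frac{\sin(by)}{b}\,(1+qy)\,e^{-(1+q)y}\,dy=\frac1H+\frac{2q(1+q)}{H^2},
\]
where $\sin(by)/b$ is read as $y$ if $b=0$. It follows that
\[
2F(w)-1=\frac{(2+2q-H)(H+2q)}{H^2}=(1-\sigma^2)\,\frac{H+2q}{H^2}.
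\]
Since $0\le q\le\sigma$, the last fraction is at least $1/H\ge(1+\sigma)^{-2}$.
\end{proof}

\begin{proposition}\label{pr:unif}
Assume \ref{A2} and \ref{A6}. There are absolute constants $c$ and $C$ such that, if $\tau>0$, $t\ge1$ and $\delta=\delta(\tau)\le c$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:unif}
\max\{|(\wh A-A)(w,w')|,\ |(\wh B-B)(w,w')|\}\le\eta\,\|w\|_\tau\|w'\|_\tau\qquad\text{for all }w,w'\in\bHS,
\end{equation}
where $\eta=C\delta$.
\end{proposition}

\begin{proof}
Conditioning on the radial variables shows that $Z_{2i}-Z_{2i-1}=S_i'G_i'$, where $S_i'=(S_{2i}^2+S_{2i-1}^2)^{1/2}>0$ and the $G_i'$ are independent copies of $G$. Let $W_i^0$ be formed from $G_i'$ as in Lemma \ref{lem:id}. Call the index $i$ clean if $V_i=S_i'G_i'$. At most $\eps n\le3\eps m$ indices are not clean.

\emph{Step 1: the normalization.} For nonzero $a,b\in\R^3$, let $\varrho(a,b)$ be the correlation of $a^\top\xi$ and $b^\top\xi$ when $\xi\sim N(0,\Sigma)$. The product of their signs has mean $(2/\pi)\arcsin\varrho(a,b)$. This product is the difference of the indicators of two sets, each formed from four half--spaces of $\R^3$. By \ref{E1} and \ref{E2}, with probability at least $1-e^{-t}$,
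\[
\sup_{a,b\neq0}\Big|\frac1m\sum_i\sign(a^\top\xi_i)\sign(b^\top\xi_i)-\frac2\pi\arcsin\varrho(a,b)\Big|\le C\delta .
\]
Then $Q(\wh\Sigma)\le Q(\Sigma)\le C\delta$, and so $|\varrho(a,b)|\le C\delta$ whenever $a^\top\wh\Sigma b=0$.

Let $l_-\le l_+$ be the extreme eigenvalues of $\Sigma$ relative to $\wh\Sigma$, with $\wh\Sigma$--orthonormal eigenvectors $a_-$ and $a_+$. The choice $a=a_++a_-$, $b=a_+-a_-$ gives $(l_+-l_-)/(l_++l_-)\le C\delta$. The two matrices have the same trace, so $l_-\le1\le l_+$. For small $c$, therefore, $|\log l_\pm|\le C\delta$. Thus $W_i=c_iW_i^0$ for each clean $i$, with $|\log c_i|\le C\delta$. As $f(x)$ and $xf'(x)$ are bounded,
\begin{equation}\label{eq:s1}
\sup_{w\in\bH}\Big|F_n(w)-\frac1m\sum_if(\ip w{W_i^0})\Big|\le C\delta .
\end{equation}

\emph{Step 2: the empirical process.} The function $f$ is Lipschitz and $|f|\le1$. By Lemma \ref{lem:id}, we may apply Lemma \ref{lem:N} to $U=m^{-1/2}\sum_i\varsigma_iW_i^0$. By \ref{E1} and \ref{E3}, for each integer $j\ge0$, with probability at least $1-e^{-t-j-1}$,
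\[
\sup_{\|w\|_\tau\le2^j}\Big|\frac1m\sum_if(\ip w{W_i^0})-F(w)\Big|\le C2^j\sqrt{\frac{N(\tau)}m}+\sqrt{\frac{2(t+j+1)}m}\le C2^j\delta .
\]
Take a union bound over $j$ and use \eqref{eq:s1}. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:s2}
2|F_n(w)-F(w)|\le\eta_1\max(1,\|w\|_\tau)\qquad\text{for all }w\in\bHS,
\end{equation}
where $\eta_1=C\delta$. Choose $c$ so that $\eta_1\le1/24$. The rest of the proof is deterministic.

\emph{Step 3: scales.} Let $\|w\|_\tau=1$, so that $\sigma=\sigma(w)\le\sqrt2$. If $s\ge\sigma+6\eta_1$, then
\[
2\eta_1\max(s,1)\le2\eta_1(s-\sigma+\sqrt2)\le s-\sigma .
\]
Lemma \ref{lem:id} gives $2F(w/s)-1\ge(s-\sigma)/(2s)\ge\eta_1\max(1,1/s)$, so $F_n(w/s)\ge1/2$ by \eqref{eq:s2}. Hence $\wh\sigma(w)\le\sigma+6\eta_1$.

If $\sigma\ge12\eta_1$, take $s=\sigma-6\eta_1\in[\sigma/2,\sqrt2]$. Then $1-2F(w/s)\ge2\eta_1/s>\eta_1\max(1,1/s)$. So $F_n(w/s)<1/2$ and $\wh\sigma(w)\ge s$. If $\sigma<12\eta_1$, we just use $\wh\sigma(w)\ge0$. By homogeneity, with $\eta_2=12\eta_1\le1/2$,
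\begin{equation}\label{eq:s3}
|\wh\sigma(w)-\sigma(w)|\le\eta_2\|w\|_\tau\qquad\text{for all }w\in\bHS .
\end{equation}

\emph{Step 4: co--associations.} Let $\|a\|_\tau=\|b\|_\tau=1$, $x=\wh\sigma(a)$ and $y=\wh\sigma(b)$. By symmetry and \eqref{eq:s3}, we may assume $x\le y\le2$. If $x\le\eta_2$, then $|\wh\gamma(a,b)|\le2\eta_2$ and $|\Gamma(a,b)|\le\sigma(a)\sigma(b)\le3\eta_2$.

Suppose that $x>\eta_2$. Then $\sigma(\bar a)\le2$, $\sigma(\bar b)\le2$ and $\|\bar a\pm\bar b\|_\tau\le2/x$. At the points $\bar a\pm\bar b$ we thus have $\sigma\le4$ and $|\wh\sigma-\sigma|\le2\eta_2/x\le2$, whence $|\wh\sigma^2-\sigma^2|\le20\eta_2/x$. By polarization, the untruncated version of $\wh\gamma(a,b)$ differs from $\Gamma(a,b)$ by at most $xy\cdot10\eta_2/x\le20\eta_2$. Truncation is the projection on $[-xy,xy]$, and $|\Gamma(a,b)|\le(x+\eta_2)(y+\eta_2)\le xy+5\eta_2$. In all cases, by homogeneity,
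\[
|\wh\gamma(a,b)-\Gamma(a,b)|\le25\eta_2\|a\|_\tau\|b\|_\tau\qquad\text{for all }a,b\in\bHS .
\]
Apply this to the two terms of $\wh A$ and of $\wh B$. The Cauchy--Schwarz inequality gives \eqref{eq:unif}.
\end{proof}

The next proposition converts an error $\eta$ in the co--associations into an error of order $\eta^2$ in the directions. It does not use ellipticity.

\begin{proposition}\label{pr:det}
Assume \ref{A1} and let $\tau>0$. For the penalized estimator, with $\nu=\tau$, put $\bar R=R_0$. For the constrained estimator, assume $R\ge R_0$ and put $\bar R=R$. Suppose that $\tau\bar R\le1/100$ and that \eqref{eq:unif} holds with $n^{-1/2}\le\eta\le1/100$. Then
\[
\ell(\wh w)\le C\Big(\frac{\eta^2}{\Delta^2}+\tau\bar R+\frac{\nu R_0}\Delta\Big),\qquad
|\wh\rho-\rho_0|+\rho_0-\cL^{1/2}(\wh w)\le C(\eta+\nu R_0).
\]
\end{proposition}

\begin{proof}
Let $B_\nu=B+\nu\lceil\cdot,\cdot\rceil$. In both cases, each $w\in\cW$ has $\tau\Psi(w)\le1$. By \eqref{eq:unif}, $|B_\nu(w)-1|\le\eta\{B_\nu(w)+1\}$. Put $r(w)=A(w)/B_\nu(w)\in[-1,1]$ and $\cE(w)=\rho_0-r(w)\ge0$. It follows that
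\begin{equation}\label{eq:d0}
|B_\nu(w)-1|\le3\eta,\qquad\|w\|_\tau\le2,\qquad|\wh A(w)-r(w)|\le7\eta\qquad(w\in\cW).
\end{equation}
Since $\|w_1\|_\tau\le2$, we have $\wh B_\nu(w_1)\ge2-4\eta\ge1$. Thus $w_0=w_1/\wh B_\nu(w_1)^{1/2}$ satisfies $\Psi(w_0)\le2R_0$ and belongs to $\cW$. Moreover,
\[
|B(w_0)-1|\le3\eta+2\tau\bar R\le1/20,\qquad \cE(w_0)=\frac{\rho_0\nu R_0}{1+\nu R_0}\le\nu R_0 .
\]
Let $\cW_+=\{w\in\cW:\wh B(w,w_0)\ge0\}$.

\emph{Step 1: the excess controls the distance.} For $w\in\cW_+$, write $w=\beta w_0+w^\perp$ and put $x=B(w^\perp)+\tau\Psi(w)\le4$. Lemma \ref{lem:gap} and $\rho_0\ge\Delta$ give
\[
B_\nu(w)\,\cE(w)=\rho_0B(w)-A(w)+\rho_0\nu\Psi(w)\ge\Delta\{B(w^\perp)+\nu\Psi(w)\}.
\]
Either $\nu=\tau$ or $\Psi(w)\le2\bar R$. In both cases, $x\le2\cE(w)/\Delta+2\tau\bar R$.

Next, $\beta^2B(w_0)=B_\nu(w)-B(w^\perp)-\nu\Psi(w)$, so that
\[
\big||\beta|-1\big|\le|\beta^2-1|\le C(\eta+\tau\bar R+x).
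\]
Also $\beta B(w_0)=B(w,w_0)\ge-4\eta$, so $\beta\ge-5\eta$. The same bound, with a larger $C$, therefore holds for $|\beta-1|$. Finally,
\[
\|w-w_0\|_\tau^2\le(\beta-1)^2B(w_0)+B(w^\perp)+2\tau\Psi(w)+2\tau\Psi(w_0).
\]
As $x$ and $\tau\bar R$ are bounded, we conclude that
\begin{equation}\label{eq:d1}
\|w-w_0\|_\tau^2\le C\{\eta^2+\tau\bar R+\cE(w)/\Delta\}\qquad(w\in\cW_+).
\end{equation}

\emph{Step 2: the error of a comparison.} For $w,w'\in\cW$, let
\[
T(w',w)=A(w'+w,w'-w)-r(w)B_\nu(w'+w,w'-w)=B_\nu(w')\{\cE(w)-\cE(w')\}.
\]
Using \eqref{eq:unif}, \eqref{eq:d0}, $|\wh A(w)|\le1$ and $\nu\le\tau$, we obtain
\[
|(\wh T-T)(w',w)|\le9\eta\|w'+w\|_\tau\|w'-w\|_\tau\le36\eta\|w'-w\|_\tau\le144\eta .
\]
Put $\kappa=\min\{\eta,\ \eta^2/\Delta+\eta(\tau\bar R)^{1/2}\}$. Combine the last display with \eqref{eq:d1} and the inequality $C\eta(\cE/\Delta)^{1/2}\le\cE/4+C^2\eta^2/\Delta$. This gives
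\begin{equation}\label{eq:d2}
\max\{|(\wh T-T)(w,w_0)|,\ |(\wh T-T)(w_0,w)|\}\le\cE(w)/4+C\kappa\qquad(w\in\cW_+).
\end{equation}

\emph{Step 3: the min--max argument.} On $\cW$ we have $1/2\le B_\nu\le2$. By \eqref{eq:d2}, $\wh T(w,w_0)\le2\nu R_0+C\kappa$ for all $w\in\cW_+$. That is, $\Lambda(w_0)\le2\nu R_0+C\kappa$.

Neither $\Lambda$ nor the conclusions change when $\wh w$ is replaced by $-\wh w$, so we may assume $\wh w\in\cW_+$. Then $w_0$ is a competitor in the definition of $\Lambda(\wh w)$, and \eqref{eq:d2} yields
\[
\Lambda(w_0)+1/n\ge\Lambda(\wh w)\ge\wh T(w_0,\wh w)\ge\cE(\wh w)/4-2\nu R_0-C\kappa .
\]
Since $1/n\le\eta^2\le\kappa$, we get $\cE(\wh w)\le C(\kappa+\nu R_0)$.

By Lemma \ref{lem:gap}, $\ell(\wh w)\le2B(\wh w-w_0)/B(w_0)\le4\|\wh w-w_0\|_\tau^2$. The first assertion now follows from \eqref{eq:d1} and $\kappa/\Delta\le2\eta^2/\Delta^2+\tau\bar R$. The second follows from $\kappa\le\eta$, \eqref{eq:d0} and $r(\wh w)\le\cL^{1/2}(\wh w)\le\rho_0$.
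\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
Fix $\tau$ and define $\bar R$ as in Proposition \ref{pr:det}. We always have $\ell\le2$, $|\wh\rho|\le1$ and $\Delta\le1$. If $\delta(\tau)$ exceeds a small absolute constant, or if $\tau\bar R>1/100$, the bounds in (a) are therefore trivial, and so is the bound on $\ell$ in (b) at this value of $\tau$. Otherwise, Propositions \ref{pr:unif} and \ref{pr:det} apply with $\eta=C\delta(\tau)\ge n^{-1/2}$. This proves (a).

The constrained estimator does not depend on $\tau$, so we may use this argument for two deterministic values. For the directions, choose $\tau$ attaining the infimum in (b) within a factor of two. For the correlation, choose $\tau=1/(100R)$ and note that $N(\tau)\le100N(1/R)$. A union bound completes the proof.
\end{proof}

The lower bound rotates the canonical directions, as is done in finite dimension by \citet{GMZ} and \citet{ML}. The contamination term comes from a two--point argument of the kind used by \citet{CGR}.

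\begin{proof}[Proof of Theorem \ref{th:low}]
Choose $u_0$ with $\ip{u_0}{\Gamma_{11}u_0}=1$ and $\Psi(u_0)\le R/4$. Since $\tau\omega_{d+1}<1$, there is a subspace of dimension $d+1$ on which $\tau\Psi(u)\le\ip u{\Gamma_{11}u}$. In it, choose $u_1,\dots,u_d$ so that $u_0,\dots,u_d$ are $\Gamma_{11}$--orthonormal. Choose $v_0,\dots,v_d$ in the same way for $\Gamma_{22}$.

For a unit vector $x\in\R^{d+1}$, let $K_x=\rho_1I+\Delta xx^\top$. Let $(a,b)$ be a centred Gaussian pair of vectors with identity covariances and cross--covariance $K_x$. Let $P_x$ be the law of
\[
X=X'+\sum_{j=0}^da_j\Gamma_{11}u_j,\qquad Y=Y'+\sum_{j=0}^db_j\Gamma_{22}v_j .
\]
Here $X'$, $Y'$ and $(a,b)$ are independent, $X'$ is centred Gaussian with covariance $\Gamma_{11}-\sum_j\Gamma_{11}u_j\otimes\Gamma_{11}u_j$, and $Y'$ is defined similarly. The marginal covariances of $P_x$ are $\Gamma_{11}$ and $\Gamma_{22}$. By Bessel's inequality, \ref{A1} holds with $\phi_1=\sum_jx_ju_j$ and $\psi_1=\sum_jx_jv_j$.

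The vectors $(a\pm b)/\sqrt2$ are independent, with covariances $I\pm K_x$. So the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(P_x,P_y)=\frac{\Delta^2}2\sum_{\pm}\frac{1-(x^\top y)^2}{(1\pm\rho_0)(1\pm\rho_1)}\le\frac{\Delta^2\{1-(x^\top y)^2\}}{(1-\rho_0)^2}.
\]
For $\vartheta\in\{-1,1\}^d$ and $h\ge0$ with $h^2\le\min(1/2,\tau R/4)$, take $x=x(\vartheta)=(\sqrt{1-h^2},\,h\vartheta/\sqrt d)$. Then $\Psi(\phi_1)^{1/2}\le\sqrt R/2+h/\sqrt\tau\le\sqrt R$, and likewise for $\psi_1$. Hence $P_x\in\mathcal P$. If $\vartheta$ and $\vartheta'$ differ in one coordinate,
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_{x(\vartheta)},P_{x(\vartheta')})\le\frac{4\Delta^2h^2}{d(1-\rho_0)^2}.
\end{equation}

Given an estimator $\widetilde\phi$, let $\widetilde x_j=\ip{\widetilde\phi}{\Gamma_{11}u_j}/\ip{\widetilde\phi}{\Gamma_{11}\widetilde\phi}^{1/2}$, with $0/0=0$. Choose the sign of $\widetilde\phi$ so that $\widetilde x_0\ge0$, and let $\widetilde\vartheta_j\in\{-1,1\}$ be a sign of $\widetilde x_j$. Put $\beta=\widetilde x^\top x$. Since $|\widetilde x|\le1$, we have $\ell\ge1-\beta^2\ge|x-\beta\widetilde x|^2$. If $\beta\ge0$, each $j$ with $\widetilde\vartheta_j\ne\vartheta_j$ contributes at least $h^2/d$ to the last expression. If $\beta<0$, coordinate $0$ contributes at least $1-h^2\ge h^2$. In both cases,
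\[
\ell\ge(h^2/d)\,\#\{j:\widetilde\vartheta_j\ne\vartheta_j\}.
\]
By Assouad's lemma \citep[Theorem 2.12]{Tsy}, the maximal risk is then at least $h^2/4$, provided that the laws of the observed sample at neighbouring $\vartheta$ are within $1/2$ in total variation.

First use no contamination. By \eqref{eq:KL} and Pinsker's inequality, this condition holds for
\[
h^2=\min\Big\{\frac12,\ \frac{\tau R}4,\ \frac{(1-\rho_0)^2d}{8n\Delta^2}\Big\}.
\]
Next, for $\eps>0$, repeat the construction with $d=1$, $\tau=4/R$ and $h^2=\min\{1/2,(1-\rho_0)^2\eps^2/(8\Delta^2)\}$. The two laws of a single observation are within $\eps/2$ in total variation. Couple the two samples optimally, term by term. By Markov's inequality, they differ in at most $\eps n$ places with probability at least $1/2$. Under the first law, let the adversary replace the first sample by the second on this event. Under the second law, let it do nothing. The observed laws are then within $1/2$ in total variation. The larger of the two resulting lower bounds gives the theorem.
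\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here constants may depend on $c_1,c_2,\alpha$ and $\bar\rho$. Put $y=Rn\Delta^2$, so that the first term of the rate is $Ry^{-2\alpha/(2\alpha+1)}$. If $y<1$, the stated rate equals one. The upper bound is then trivial, and Theorem \ref{th:low} with $d=1$ and $\tau=(c_24^\alpha)^{-1}$ gives the lower bound.

Let $y\ge1$. For $\tau\le1$ we have $2(1+\tau\omega_{i,j})\ge1+c_1\tau j^{2\alpha}$, so $N(\tau)+1\le C\tau^{-1/(2\alpha)}$. Take $\tau=y^{-2\alpha/(2\alpha+1)}$ in Theorem \ref{th:up}(b). The estimator does not depend on $t$, so integrating the tail bound gives the upper bound. For the lower bound, apply Theorem \ref{th:low} with $d=\lceil y^{1/(2\alpha+1)}\rceil$ and $\tau=c_2^{-1}(d+1)^{-2\alpha}$.
\end{proof}

\end{document}
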